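# From IID Accuracy to Worst-Case Correctness in Recursive Language Models with Masked Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive language model solves each subtask in an isolated context. Isolation is known to transfer correct behavior to problems whose subtasks occurred in training. We show that it can also make IID accuracy imply worst-case correctness when every subtask is new, provided the model reads its prompt one symbol at a time and can toss coins.

For every algorithm and every sufficiently large memory bound fixed before training, we construct a recursive trace format with the following property. Take any unique-hard-attention Transformer with a bounded number of layers and heads. If it has loss $\varepsilon$ on the traces of a fixed finite set of prompts, then it errs with probability $O(T\varepsilon)+\eta$ on *every* prompt that the algorithm handles in $T$ steps within that memory. The dependence of the format's overhead on $T/\eta$ is polylogarithmic. This result is unconditional. If $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$, a version holds for constant-depth, log-precision softmax Transformers at infinitely many sizes.

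For arbitrary polynomial-size predictors, trained and tested at the same prompt length, such formats exist for all polynomial-time tasks if and only if perfectly correct public-key encryption exists. Three training prompts then suffice. No format gives this guarantee for parity when the predictor reads the full trace.

## 1 Introduction

Learning theory promises accuracy on the training distribution, while reasoning requires a correct answer on each instance. Shortcuts lie between the two: they are predictors that fit the training distribution and fail elsewhere. One response is to hope that the learner's bias selects the intended rule. This paper asks whether the reasoning can be organized so that the model class contains no shortcut at all.

Yang, Li, McAllester and Srebro (2026a) compare chain of thought (CoT), which reads the whole trace, with recursive models, which read only the current subproblem. They observe that a recursive model cannot rely on anything outside its active frame. It therefore stays correct when a training frame reappears in new surroundings. As they note, this says nothing about new frames, and a shortcut can just as well live inside a frame. The gap is large. In §3 we show that a guarantee based on repeated frames needs exponentially many training contexts, even for the inner product of two bit strings.

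Our starting point is that isolation lets a model keep information from itself. A Transformer can multiply a long sequence of group elements step by step, even when it cannot do so in one forward pass. We store each bit of working memory as such a product. A frame decodes the few bits it needs, performs one step of the algorithm, re-randomizes the memory and passes it on. The entire memory is in the context, but the predictor cannot react to any part that the frame has not decoded. In a flat trace the decoded values would accumulate; isolation removes them from view.

In §4 we prove that this turns IID accuracy into worst-case accuracy. Training needs only to exercise the algorithm's finite transition table, which a fixed set of prompts does. The guarantee then covers longer prompts, deeper recursion and unseen memory contents, up to a memory bound chosen before training. It holds for every unique-hard-attention Transformer with boundedly many layers and heads, whatever its width, weights, positional encoding or training method. The number of training examples grows linearly with the test horizon, and their length grows only polylogarithmically. A version for softmax Transformers follows from $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$.

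In §5 we remove the depth restriction. A general polynomial-size predictor can perform in one pass any decoding that a frame could perform. Recursion still helps, because a suspended frame can hold a secret key. We prove that, with one pass over the prompt, shortcut-free formats for all polynomial-time tasks are *equivalent* to public-key encryption.

The codes we use come from leakage-resilient cryptography (Faust et al., 2010; Miles and Viola, 2013). Making test runs indistinguishable from real runs is an established defense against hardware Trojans (Dziembowski et al., 2016). Here the untrusted predictor must also do the encoding and decoding. Appendix A discusses these and other precedents.

## 2 Background: Occam's Razor, and What One Forward Pass Cannot Read

### 2.1 The IID Guarantee

A *complexity measure* assigns each predictor $h$ a length $|h|_\ell\in[0,\infty]$ with $\sum_h 2^{-|h|_\ell}\le1$. The minimum description length (MDL) learner returns a shortest predictor consistent with the data. We use the standard Occam bound (Shalev-Shwartz and Ben-David, 2014; Yang et al., 2026a). With probability at least $1-\delta$ over $m$ IID examples, every consistent $h$ errs on a fresh example with probability at most

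$$
\frac{|h|_\ell\ln2+\ln(1/\delta)}{m}. \tag{1}
$$

### 2.2 Transformers as Shallow Circuits

An *AC circuit* has unbounded fan-in AND and OR gates and free negations. A *threshold circuit* may also use majority gates. Size counts wires, and all circuit classes are non-uniform.

Fix a vocabulary $\Sigma$ and a context bound $w$. A predictor $h:\Sigma^*\to\Sigma$ *has $(d,s)$ circuits* if, for each $t\le w$ and $v\in\Sigma$, a circuit of depth $d$ and size $s$ decides whether $h(u)=v$ from the one-hot encoding of $u\in\Sigma^t$.

**Definition 1 (Unique Hard Attention).** An *$(L,H)$-Transformer* starts with a vector at each position, given by any function of the token and the position. In each of $L$ layers, each of $H$ heads at position $i$ selects the rightmost $j\le i$ maximizing a score. The score is any function of $i$, $j$ and their two vectors. The new vector at $i$ is any function of the old vector and the $H$ selected vectors. The prediction is any function of the final vector at the last position.

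Width and precision are unrestricted. The next lemma is due in substance to Hao, Angluin and Frank (2022). Appendix B proves it with bounds that are uniform over the weights.

**Lemma 1 (Hard Attention Is Shallow).** Every $(L,H)$-Transformer has AC circuits of depth $O(L)$ and size $(|\Sigma|w)^{O((H+1)^L)}$.

Softmax Transformers of constant depth, polynomial width and logarithmic precision have threshold circuits of constant depth and polynomial size (Merrill and Sabharwal, 2023; Li et al., 2024).

### 2.3 Product Codes

Fix a finite group $G$, an element $\alpha\ne1$ and a length $\lambda\ge2$. For a bit $b$, let $\mathrm{Enc}(b)$ be the uniform distribution on words $c\in G^\lambda$ with $c_1\cdots c_\lambda=\alpha^b$. The *plain* codeword of $b$ is $(\alpha^b,1,\dots,1)$.

To *refresh* a word $c$ (Kilian, 1988), draw $r_1,\dots,r_{\lambda-1}\in G$ uniformly, put $r_0=r_\lambda=1$, and output

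$$
c'_j=r_{j-1}^{-1}c_jr_j,\qquad j=1,\dots,\lambda. \tag{2}
$$

The product is unchanged. For fixed $c$, the map from $r$ to $(c'_1,\dots,c'_{\lambda-1})$ is a bijection. Hence $c'$ is uniform among words with that product.

Let $\mathrm{adv}(d,s)$ be the largest difference between the acceptance probabilities on $\mathrm{Enc}(0)$ and $\mathrm{Enc}(1)$ of a circuit of depth $d$ and size $s$.

**Lemma 2 (Product Codes Are Unreadable).**

1. For $G=\mathbb Z_2$ and AC circuits, each $d$ has a constant $c_d>0$ such that $\mathrm{adv}(d,s)\le 2\cdot2^{-c_d\lambda/(\log s)^{d-1}}$ for $s\ge2$.
2. For $G=A_5$ and threshold circuits, suppose $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$. Then for all constants $d,c$, infinitely many $\lambda$ satisfy $\mathrm{adv}(d,\lambda^c)\le\lambda^{-c}$.

Part 1 is Håstad's (2014) bound on the correlation with parity. Part 2 follows Miles and Viola (2013), and we include a proof in Appendix B.

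## 3 Learning Recursive Language Models with Streamed Prompts

### 3.1 Execution and Learning

**Recursive generation.** We use the stack of Yang et al. (2026a,b). It starts with a root frame holding a start token. The predictor reads the top frame, and its output token is appended there.

A completed block `<call>` $q$ `</call>` is deleted from its frame and pushes a new frame containing $q$. A completed block `<return>` $a$ `</return>` pops the frame and appends $a$ to the parent. At the root, it ends the run with answer $a$. Payloads contain only ordinary, non-control tokens. A malformed or infinite run has no answer.

**Two requests.** We add two control tokens. After `<read>`, the environment appends the next prompt symbol, or an end marker if none remains. After `<coin>`, it appends a uniform element of a fixed finite set of tokens.

These replies belong to the complete sequence like any other token, so the map $\Pi_{\rm rec}$ from complete sequences to active frames is unchanged. The original model corresponds to a root that reads the whole prompt first. Keeping the prompt outside the context follows Zhang, Kraska and Khattab (2025). Our environment runs no code for the model and has no writable memory besides the call stack.

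**Formats and logs.** A *format* for a task $F$ is a predictor $g$ that answers $F(x)$, for all coins, on each prompt $x$ in its domain. The *log* of a frame lists every token ever placed in it, including deleted call blocks, and marks the tokens produced by the predictor. A log determines that frame's pairs of contexts and next tokens. We say that $h$ *errs on the log* if it mispredicts at least one of them.

A training example is a log. For a distribution $\mathcal D$ on logs and a prompt $x$, define

$$
\mathcal L_{\mathcal D}(h)=\Pr_{\mathcal D}[h\text{ errs on the log}],\qquad
\mathrm{Err}_x(h)=\Pr_{\text{coins}}[\text{the run of }h\text{ on }x\text{ does not answer }F(x)].
$$

The first is a teacher-forced loss. The second concerns free generation on one fixed prompt.

Number the frames in order of creation. Let $e_h(x,t)$ be the probability that $h$ errs on the $t$-th log of the run of $g$ on $x$. Given the same coins, the runs of $g$ and $h$ coincide until the first misprediction. Therefore

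$$
\mathrm{Err}_x(h)\le\sum_t e_h(x,t). \tag{3}
$$

### 3.2 Why CoT and Frame Reuse Are Not Enough

**Full traces admit shortcuts.** A predictor that reads the complete sequence can be changed to *stall*, by emitting an ordinary token forever, once the sequence is longer than any in training. For an $(L,H)$-Transformer this takes one positional coordinate. For polynomial-size predictors, training at the test length does not help either.

**Proposition 3 (Shortcuts in CoT).** Let $g$ be a polynomial-time format for parity on $n$ bits, and let $\mu$ be any distribution on $\{0,1\}^n$. Some polynomial-size predictor on complete sequences agrees with $g\circ\Pi_{\rm rec}$ throughout a $1-2^{-n}$ fraction of the runs on prompts from $\mu$, and always fails on some prompt.

*Proof.* Choose $x$ with $\mu(x)\le2^{-n}$. Follow $g\circ\Pi_{\rm rec}$, but stall once the replies to `<read>` spell $x$. This happens on $x$, because a correct run reads all $n$ bits. It happens on no other prompt of length $n$. ∎

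**Frames cannot all be familiar.** Let $\mathrm{IP}(x)=\sum_{i\le \lfloor n/2\rfloor}x_ix_{i+\lfloor n/2\rfloor}\bmod2$.

**Proposition 4 (Frame Reuse Is Exponentially Expensive).** Let $n\ge8$ be divisible by 4, and let $g$ be a format for IP on $n$ bits whose runs have at most $R$ tokens. For any set $U$ of contexts, the fraction of prompts having a run whose contexts all lie in $U$ is at most $n^2(R+1)^3\,|U|\,2^{-n/4}$.

The proof is in Appendix D. For polynomial $R$, the equivalent-set guarantee of Yang et al. (2026a) thus needs $2^{\Omega(n)}$ training contexts to cover a constant fraction of the prompts, in every format. A general theorem has to handle unseen frames.

## 4 Bounded-Depth Transformers: Masking Removes Shortcuts

### 4.1 The Masked Format

**Algorithms.** An algorithm is a deterministic machine $M$ with a one-way input, a work tape and a stack (cf. Cook, 1971). An *entry* of its finite transition table is a tuple $\tau=(q,\gamma,a,\sigma)$. Here $q$ is the state, $\gamma$ is the top stack symbol and $a$ is the scanned tape symbol. If $q$ is a reading state, $\sigma$ is the next input symbol; otherwise it is a dummy.

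The entry determines a new state, a new tape symbol, a head move, and one of the stack actions *stay*, *pop* and *push $\gamma'$*. The machine starts with a blank tape and one stack symbol $\gamma_0$. It halts when that symbol is popped, and its final state determines the answer $F(x)$.

A prompt *fits in memory $S$* if $M$ halts on it after visiting at most $S$ work cells. The stack is not counted. This covers Turing machines. It also covers recursive programs with frames of length $O(S)$ and a linear-space next-token rule, since suspended frames can be kept on the stack.

**Masked configurations.** Treat the work tape as a cycle of $S$ cells, listed from the scanned cell. This does not change runs that fit in memory $S$. Write the state and each cell with a constant number of bits, for $N=O(S)$ bits in total. A *masked configuration* consists of one codeword for each bit. Coins take values in $G$.

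**The format $g$.** A *step frame* starts with a stack symbol $\gamma$ and a masked configuration $A$. It proceeds as follows.

1. *Open* the codewords of the state and the scanned cell by writing their running products. The last product of each codeword reveals its bit.
2. In a reading state, emit `<read>` and receive $\sigma$. Otherwise write two padding tokens.
3. Write the entry $\tau$ as a single token.
4. Request $N(\lambda-1)$ coins. They define a masked configuration $A'$. To obtain it, replace the opened codewords by plain codewords of the new state and symbol, rotate the cells according to the head move, and refresh every codeword with its own coins.
5. Finish as in the table below. The tokens of $A'$ are written only inside the block that sends it.

| Stack action | Remainder of the frame |
|---|---|
| pop | return $A'$ |
| stay | call $\gamma A'$ and receive $B$; return $B$ |
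| push $\gamma'$ | call $\gamma'A'$ and receive $B$; call $\gamma B$ and receive $B'$; return $B'$ |

The root requests coins and uses them to refresh the plain encoding of the initial configuration into $A_0$. It calls $\gamma_0A_0$, opens the state in the reply, and returns the answer.

By induction on the number of steps, a step frame returns a masking of the configuration at the moment its stack symbol is popped. So $g$ is a format for $F$ on prompts that fit in memory $S$. Its run on $x$ has $T(x)$ frames: the root, and one for each step of $M$. Every log has at most $w=O(S\lambda)$ tokens. The vocabulary and all implicit constants depend only on $M$ and $G$.

**Lemma 5 (Realizability).** The format $g$ is realized by a $(1,H_M)$-Transformer with dot-product scores, one ReLU hidden layer and $O(w^2)$ bounded integer parameters, where $H_M$ is a constant. The same holds for softmax attention after scaling the scores by $O(\log w)$.

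The construction is in Appendix C.

### 4.2 Transfer Between Frames of the Same Type

The *type* of a step frame is its entry $\tau$. The type of a root is the final state of the run. The number of types depends only on $M$. Since $M$ is deterministic, the type of frame $t$ on prompt $x$ does not depend on the coins.

**Lemma 6 (Structure of a Log).** For each type $\tau$ there are a map $\Phi_\tau$ and a number $N_\tau\le3N$ such that the log of every frame $(x,t)$ of that type equals $\Phi_\tau(\omega,c^1,\dots,c^{N_\tau})$, where:

1. The arguments are independent. The law of $\omega$ depends only on $\tau$, and $c^i\sim\mathrm{Enc}(b_i)$ for bits $b_i$ determined by $(x,t)$.
2. The length of the log, its control tokens and its marks depend only on $\tau$.
3. For fixed $\omega$, each token depends on at most one letter of $c^1,\dots,c^{N_\tau}$.

*Proof.* Let $A_j$ be the masked configuration created in step $j$. The bits it encodes are determined by $x$. By (2), conditionally on all coins drawn before step $j$, its codewords are independent and uniform for those bits.

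The frame of step $j$ receives $A_{j-1}$ and draws its own coins. It then receives at most two replies $A_{j'}$ and $A_{j''}$, with $j<j'<j''$. The conditional law of each of these objects, given the earlier ones, is fixed. They are therefore independent.

Let $\omega$ consist of the frame's coins and opened codewords, whose bits are specified by $\tau$. Let the $c^i$ be the other codewords it receives. This gives the first claim. The root is handled in the same way, with one reply whose state is opened.

The second claim holds by construction. For the third, letters of unopened codewords are only copied or multiplied by two coins as in (2). ∎

Suppose that $h$ has $(d,s)$ circuits of either kind. For a constant $C_1$ depending only on $|\Sigma|$, set

$$
\nu=3N\cdot\mathrm{adv}(d+3,\;C_1ws),
$$

with the advantage taken over the same kind of circuit.

**Lemma 7 (Error Depends Only on the Type).** If the frames $(x,t)$ and $(x',t')$ have the same type, then $|e_h(x,t)-e_h(x',t')|\le\nu$.

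*Proof.* Pass from one log distribution to the other by changing the bits $b_i$ of Lemma 6 one at a time. There are at most $3N$ changes. For the $i$-th change, condition on $\omega$ and on all codewords except $c^i$. It suffices to show that the event "$h$ errs on the log" is computed from $c^i$ in depth $d+3$ and size $C_1ws$.

Each token depends on at most one letter of $c^i$, so one layer of OR gates computes the one-hot encoding of the log. The at most $w$ prediction positions are fixed, and so are the positions forming their contexts. The error event is the OR, over prediction positions $j$ and tokens $v$, of

$$
[\,h(\text{context of position }j)=v\,]\ \wedge\ [\,\text{token }j\ne v\,].
$$

This uses at most $w|\Sigma|$ circuits for $h$ and two further layers. ∎

A *training distribution* $\mathcal D$ draws a pair $(x',t')$ from any distribution over frames of prompts that fit in memory $S$. It runs $g$ on $x'$ with fresh coins and outputs log $t'$.

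**Theorem 8 (IID-to-Worst-Case Transfer).** Let $x$ fit in memory $S$, and suppose that each type in its run has probability at least $\rho>0$ under $\mathcal D$. Then every predictor $h$ with $(d,s)$ circuits satisfies

$$
\mathrm{Err}_x(h)\le T(x)\left(\frac{\mathcal L_{\mathcal D}(h)}{\rho}+\nu\right).
$$

*Proof.* Let frame $(x,t)$ have type $\tau$. Conditioned on type $\tau$, the training loss is at most $\mathcal L_{\mathcal D}(h)/\rho$. Averaging Lemma 7 over the training frames of that type gives $e_h(x,t)\le\mathcal L_{\mathcal D}(h)/\rho+\nu$. Now apply (3). ∎

### 4.3 Generalization from a Fixed Set of Prompts

For each type that occurs in some halting run of $M$, fix one prompt and one frame exhibiting it. Let $\mathcal X_0$ be the resulting finite set of prompts, $S_0$ the memory they need, and $C$ the number of chosen frames. These depend only on $M$. Let $\mathcal D_0$ choose one of these frames uniformly and output its log with fresh coins.

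**Theorem 9 (Worst-Case Generalization for Hard Attention).** For every $M$, $L$ and $H$ there is a constant $c$ such that the following holds. Given $S\ge S_0$, $T\ge2$ and $0<\eta\le1/2$, use the masked format with $G=\mathbb Z_2$ and $\lambda=\lceil(\log_2(ST/\eta))^c\rceil$. Then every $(L,H)$-Transformer $h$ satisfies

$$
\mathrm{Err}_x(h)\le C\,T\,\mathcal L_{\mathcal D_0}(h)+\eta
$$

for every prompt $x$ that fits in memory $S$ and has $T(x)\le T$.

*Proof.* Apply Theorem 8 with $\rho=1/C$. It remains to show that $T\nu\le\eta$. Put $\Lambda=\log_2(ST/\eta)\ge2$. By Lemma 1, $d$ is constant and

$$
\log(C_1ws)=O(\log(S\lambda))=O((c+2)\Lambda),
$$

with implicit constants independent of $c$. By Lemma 2, $T\nu\le6NT\,2^{-z}$, where

$$
z=\Omega\!\left(\frac{\Lambda^{c}}{((c+2)\Lambda)^{d+2}}\right)\ge\Lambda\cdot\Omega\!\left(\frac{2^{c-d-3}}{(c+2)^{d+2}}\right)
\qquad(c\ge d+3).
$$

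The last factor tends to infinity with $c$. Since $N=O(S)$, a large enough $c$ gives $T\nu\le\eta$. ∎

**Corollary 10 (MDL Generalizes Out of Domain).** In the setting of Theorem 9, let $\ell$ be any complexity measure that is finite only on $(L,H)$-Transformers and has $k=|g|_\ell<\infty$. Train the MDL learner on

$$
m\ge C\,T\,\bigl(k+\ln(1/\delta)\bigr)/\eta
$$

logs from $\mathcal D_0$. With probability at least $1-\delta$, its output has error at most $2\eta$ on all prompts covered by Theorem 9 simultaneously. For $H\ge H_M$ and a parameter-count measure, $k=O((S\lambda)^2)$.

*Proof.* The MDL output is consistent and has length at most $k$. Combine (1), Theorem 9 and Lemma 5. ∎

**Theorem 11 (Threshold Circuits and Softmax Attention).** Suppose $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$, and take $G=A_5$. For every $M$ and all constants $d,c$, infinitely many $\lambda$ have the following property. For all $S_0\le S\le\lambda$, every $h$ with $(d,\lambda^c)$ threshold circuits satisfies

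$$
\mathrm{Err}_x(h)\le T(x)\bigl(C\,\mathcal L_{\mathcal D_0}(h)+\lambda^{-c}\bigr)
$$

on every prompt $x$ that fits in memory $S$.

*Proof.* Here $N=O(\lambda)$ and $w=O(\lambda^2)$, so $C_1w\lambda^c\le\lambda^{c+3}$ for large $\lambda$. Lemma 2, with constants $d+3$ and $c+3$, gives $\nu\le3N\lambda^{-c-3}\le\lambda^{-c}$ infinitely often. Apply Theorem 8. ∎

**How far the guarantee reaches.** Each training run has a prompt of constant length, constant recursion depth and $O(S\lambda)$ tokens. Test runs may have prompts and stacks of length close to $T$. When $S$ and $1/\eta$ are polylogarithmic in $T$, the training traces have only $\mathrm{polylog}\,T$ tokens.

The guarantee does not come from repeated frames. The payload of a step frame is uniform over at least $2^{N(\lambda-1)}$ strings. The probability that any step frame of a test run repeats the payload of one of $m$ training logs is at most $mT\,2^{-N(\lambda-1)}$.

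**What the costs are.** The factor $T$ is unavoidable for this format. One extra head lets a predictor stall whenever the first $j$ coins of a step frame all equal the identity. Its loss is at most $|G|^{-j}$, and its error is $1-(1-|G|^{-j})^{T(x)-1}$.

Frames must also grow with the memory. Apply Proposition 4 with $U$ the set of all strings of length at most $w$. Every format for IP with polynomially long runs then needs $w=\Omega(n)$. For constant $\eta$, Theorem 9 achieves $w=n\,\mathrm{polylog}\,n$.

Finally, we do not claim an algorithm that finds $\mathcal X_0$ from $M$. Theorem 8 applies to any training pool that covers the types used by the test run.

## 5 Arbitrary Efficient Predictors: Shortcuts and Public-Key Encryption

Product codes rely on a forward pass being weaker than a frame. We now allow every polynomial-size predictor, with no bound on depth.

An *efficient format* for $F:\{0,1\}^*\to\{0,1\}$ is a family $(g_n)$ over a fixed vocabulary, with binary coins. The value $g_n(u)$ must be computable in time $\mathrm{poly}(n+|u|)$. Every run of $g_n$ on $x\in\{0,1\}^n$ must answer $F(x)$ within $\mathrm{poly}(n)$ tokens.

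**Definition 2 (Shortcut-Free Format).** An efficient format is *shortcut-free* if there are a polynomial $p$ and distributions $\mathcal D_n$ with the following properties. Each $\mathcal D_n$ is supported on polynomially long logs on which $g_n$ does not err. For every polynomial-size predictor family $(h_n)$ and all large $n$,

$$
\mathcal L_{\mathcal D_n}(h_n)\le\frac1{p(n)}
\quad\Longrightarrow\quad
\max_{x\in\{0,1\}^n}\mathrm{Err}_x(h_n)\le\frac13 .
$$

The training logs may be synthetic, and they need not be efficiently samplable. By *public-key encryption* we mean a perfectly correct scheme that is secure against chosen-plaintext attacks by polynomial-size circuits.

**Theorem 12 (Shortcut-Freeness Is Equivalent to Public-Key Encryption).** In the one-pass model of §3, the following are equivalent.

1. Public-key encryption exists.
2. Every polynomial-time $F$ has a shortcut-free format whose training logs come from three prompts of each length.
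3. IP has a shortcut-free format.

The proof is in Appendix E. For sufficiency, the root keeps a secret key while its descendants assemble a garbled computation of $F(x)$. Each frame can see one input bit or the answer, and nothing else about $x$.

For necessity, every run has a stretch in which some frame and its descendants read a constant fraction of the prompt. The contents of that frame before and after the stretch serve as a public key and a ciphertext. An eavesdropper who breaks this scheme can recognize the prompt from inside one frame. That restores the shortcut of Proposition 3.

## 6 Conclusion

Context isolation can do more than preserve behavior on familiar subproblems. With a streamed prompt and masked memory, it makes every accurate bounded hard-attention Transformer reliable on all prompts within the memory and time budgets. Simplicity bias then has no shortcut to select, and the classical IID bound suffices. For unrestricted efficient predictors, the corresponding guarantee at a fixed prompt length exists exactly when public-key encryption does.

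These results concern designed formats. They do not show that natural traces are shortcut-free, or that gradient descent reaches low IID loss. We also leave open whether encryption remains necessary for some polynomial-time task when the prompt can be read many times.

## Appendix A Related Work

The closest work is that of Yang et al. (2026a), from which we take the learning problem and the MDL viewpoint. Zhang, Chakraborty and Khattab (2026) give experimental evidence that harnesses generalize by keeping each call "locally in-distribution". Brösamle and Eckstein (2026) observe generalization to far longer summarized traces at a fixed space requirement, and ask when it occurs. Lemma 7 shows that every algorithm has a format with such a property, relative to what a shallow predictor can detect.

Earlier guarantees for general algorithms use external memory or a particular learner. Cai, Shin and Song (2017) verify recursive neural programs that act on an external scratchpad. Malach et al. (2025) obtain generalization to all lengths with a read/write memory tool and a string-matching learner; their proof also rests on covering the transition table. Kraus et al. (2026) obtain an asymptotic guarantee with a growing alphabet and an idealized learner in the style of Huang et al. (2025). Those results let the memory grow at test time, which ours does not. Ours keeps the work tape in the context, uses a fixed vocabulary, has a polynomial sample bound, and holds for every predictor in the class.

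Chen, Ma and Li (2025), A. Yang et al. (2026) and Henry et al. (2026) study quantitative training requirements for length generalization, including cases with no computable bound. Back de Luca and Fountoulakis (2026) show that certification from examples is hard under slight overparametrization, using trigger constructions akin to Proposition 3. We avoid these obstacles by choosing the format and bounding the error over the model's coins.

Randomizing an input to turn average-case into worst-case correctness is the idea of self-correction (Blum, Luby and Rubinfeld, 1993). It is used against hardware backdoors by Waksman and Sethumadhavan (2011) and Dziembowski et al. (2016). These methods rely on a trusted corrector or master circuit. Parity and group-product codes against shallow observers are due to Faust et al. (2010) and Miles and Viola (2013). Karchmer (2026) uses permutation products in a study of reasoning hidden from $\mathsf{TC}^0$ monitors. The garbling protocol in Appendix E is in the style of Feige, Kilian and Naor (1994). To our knowledge, the transfer theorems of §4 and the equivalence of §5 are new.

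## Appendix B Proofs for Section 2

**Proof of Lemma 1.** Let $V_l$ be the set of vectors that can occur after layer $l$ on contexts of length at most $w$. Then $|V_0|\le|\Sigma|w$ and $|V_{l+1}|\le|V_l|^{H+1}$. Represent the vector at each position by its one-hot encoding over $V_l$.

Fix a head and positions $j,j'\le i$. Whether $j$ beats $j'$, including the tie rule, depends only on the vectors at these three positions. It is therefore an OR of at most $|V_l|^3$ ANDs. Position $j$ is selected if it beats every other $j'$, which is an AND. Each bit of the encoding of the selected vector is an OR over $j$ of ANDs. Each bit of the new encoding is an OR of at most $|V_l|^{H+1}$ ANDs.

Each layer thus adds constant depth, and the output is a final OR. The size is polynomial in $(|\Sigma|w)^{(H+1)^L}$. ∎

**Proof of Lemma 2, part 2.** Suppose a threshold circuit of depth $d$ and size $s$ has advantage $\varepsilon>0$. For $a\in A_5$, let $P(a)$ be its acceptance probability on a uniform word with product $a$. Define

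$$
\|a\|=\max_{u,v\in A_5}|P(uav)-P(uv)|.
$$

This quantity is invariant under conjugation, and the triangle inequality gives $\|ab\|\le\|a\|+\|b\|$. Also $\|\alpha\|\ge\varepsilon$. If $a\ne1$, its conjugates generate the simple group $A_5$, so $\alpha$ is a product of fewer than 60 of them. Hence $\|a\|\ge\varepsilon/60$ for all $a\neq1$.

Now take a word of length $\lambda$ with unknown product $a$. Multiply its first letter by $u$ on the left and its last letter by $v$ on the right, and refresh. The result is a uniform word with product $uav$. With $O(\lambda/\varepsilon^2)$ trials for each pair $(u,v)$, we estimate all the values $P(uav)$ within $\varepsilon/200$, except with probability below $60^{-\lambda}$. Some fixed choice of coins therefore works for all words.

With these coins, $a=1$ exactly when every estimate is within $\varepsilon/120$ of $P(uv)$. Each letter of each trial depends on one input letter. So this test is a threshold circuit of depth $d+O(1)$ and size $\mathrm{poly}(s,\lambda,1/\varepsilon)$.

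If $\mathrm{adv}(d,\lambda^c)>\lambda^{-c}$ for all large $\lambda$, the word problem of $A_5$ lies in $\mathsf{TC}^0$. That problem is $\mathsf{NC}^1$-complete under projections (Barrington, 1989), which contradicts the assumption. ∎

## Appendix C Proof of Lemma 5 (Realizability)

**The next token is local.** Consider contexts $u$ that occur in runs of $g$. The *phase* of $u$ records whether the frame is the root, its entry $\tau$ if already written, and whether a block is open at each position where one can start. Steps 1–4 have the same length in all step frames, and all masked configurations have the same length. Hence there are $O(1)$ phases, and the phase is determined by $|u|$ and the tokens at $O(1)$ fixed positions.

Given the phase and $|u|$, the next token depends on $O(1)$ tokens at known positions:

- A running product depends on the previous product and one letter.
- The decision to read, the entry and the final answer depend on $O(1)$ final products, the stack symbol and the symbol read.
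- A letter of $A'$ or $A_0$ depends on at most one received letter and two coins.
- Every other token is fixed by the phase and length, or is a copy of one earlier token.

Take the union of these positions over all phases. This gives a constant $H'$, positions $\pi_1(t),\dots,\pi_{H'}(t)\le t$ and a table $f$ with

$$
g(u)=f\bigl(t,u_{\pi_1(t)},\dots,u_{\pi_{H'}(t)}\bigr),\qquad t=|u|.
$$

**The Transformer.** Embed tokens and positions as one-hot vectors, writing $e_t\in\mathbb R^w$ for position $t$. Head $j$ uses the query $e_{\pi_j(t)}$, a linear function of $e_t$, and the key $e_i$ at position $i$. It copies the selected token into its own block of coordinates. One more head copies $e_t$.

Use one ReLU unit for each tuple $(t,v_1,\dots,v_{H'})$. It sums the corresponding $H'+1$ coordinates and subtracts $H'$. Exactly one of these $O(w)$ units equals 1, and the others vanish. Connect each unit to the logit prescribed by $f$. This uses $O(w^2)$ bounded integer parameters, and it defines $g$ on all remaining contexts.

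Under softmax with scores scaled by $\beta$, each head puts weight at most $we^{-\beta}$ away from its target. The logits change by $O(w^2e^{-\beta})$. Since their margin is 1, some $\beta=O(\log w)$ preserves the output. ∎

## Appendix D Cuts, and the Proof of Proposition 4

Let $n\ge8$ be divisible by 4, and let $g$ be a format for IP whose runs have at most $R$ tokens. *Time* counts the tokens in the complete sequence. A frame is *at rest* if it has no open block and no unanswered request.

A *segment* is a pair of times $t\le t'$ at which the same frame is on top and at rest. The content $u$ of that frame at time $t$ is a prefix of its content $u'$ at time $t'$. The predictor is queried on both.

**Lemma 13 (Balanced Segment).** Every run has a segment during which at least $n/4$ and fewer than $n/2$ prompt bits are read.

*Proof.* A run reads at least $n/2$ bits, since otherwise it sees neither factor of $x_{n/2}x_n$. All reads fall in the root's segment from the start of the run to the start of its return block.

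Take a shortest segment with at least $n/4$ reads of prompt bits. If its frame is on top and at rest at some intermediate time, split the segment there. Both parts have fewer than $n/4$ reads, which proves the claim.

Otherwise the segment is one ordinary token, one request with its reply, or one whole call. Since $n/4\ge2$, it is a call. The child's segment from its creation to the start of its return block is shorter and contains the same reads, a contradiction. ∎

A *cut* is a triple $\kappa=(I,t,t')$, where $I$ is an interval of prompt positions with $n/4\le|I|<n/2$, and $0\le t\le t'\le R$. There are at most $n^2(R+1)^2$ cuts. Given a cut, write $x=(y,z)$ with $z=x_I$. For each $i\in I$, its partner $i\pm n/2$ lies outside $I$. Hence

$$
\mathrm{IP}(y,z)=\langle y^*,z\rangle+\varphi(y)\pmod 2, \tag{4}
$$

where $y^*$ consists of $|I|$ distinct coordinates of $y$. Define two randomized procedures.

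- $\mathrm{Out}_\kappa(y)$ runs $g$ to time $t$. It succeeds if exactly the bits before $I$ have been requested and the top frame is at rest. It outputs that frame $u$ and saves the suspended frames.
- $\mathrm{In}_\kappa(u,z)$ runs $g$ from the single frame $u$ for $t'-t$ tokens, with the prompt positioned at the start of $I$. It succeeds if exactly the bits of $I$ are requested, the initial frame never returns, and that frame ends on top and at rest. It outputs its content $u'$.

Let the coin delivered at time $j$ be the $j$-th entry of a common random string. The two procedures then use disjoint coins. We say that a run *has cut $\kappa$* if both succeed. By Lemma 13, every run has a cut.

**Completion.** If both procedures succeed, place $u'$ on the saved frames and continue on the rest of $y$. This completes a valid run on $(y,z)$. It therefore outputs $\mathrm{IP}(y,z)$ for all remaining coins, without using $z$ again.

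**Proof of Proposition 4.** Fix $(\kappa,u,u')$. Let $Y$ be the set of $y$ for which $\mathrm{Out}_\kappa(y)$ can output $u$. Let $Z$ be the set of $z$ for which $\mathrm{In}_\kappa(u,z)$ can output $u'$.

For $y\in Y$, a single completion is valid for all $z\in Z$. By (4), $y^*$ is orthogonal to all differences of elements of $Z$. If these differences span dimension $b$, then $Y$ has density at most $2^{-b}$ and $Z$ has density at most $2^{b-|I|}$. So $Y\times Z$ has density at most $2^{-n/4}$.

A prompt with a run inside $U$ lies in such a set with $u'\in U$, $|u'|\le R$ and $u$ a prefix of $u'$. There are at most $n^2(R+1)^3|U|$ such triples. ∎

## Appendix E Proof of Theorem 12

Statement 2 implies statement 3 because IP is computable in polynomial time.

### E.1 Encryption Gives Shortcut-Free Formats

**Garbling.** Public-key encryption implies one-way functions. These give Yao's garbling scheme in its point-and-permute form (Yao, 1986; Beaver et al., 1990; Bellare et al., 2012). Applied to a circuit for $F$ on $n$ bits, it samples in polynomial time a string $\widehat F$ of fixed length and label pairs $(K_i^0,K_i^1)_{i\le n}$. Write $K^x=(K_i^{x_i})_{i\le n}$. We use three properties.

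1. $F(x)$ can always be computed from $(\widehat F,K^x)$ in polynomial time.
2. If $F(x)=F(x')$, then $(\widehat F,K^x)$ and $(\widehat F,K^{x'})$ are computationally indistinguishable.
3. With $\widehat F$ omitted, the $n$ pairs are independent, and the two labels of a pair have the same marginal law.

**The format.** The root generates keys $(pk,sk)$ and calls $\mathrm{Pick}(n,pk)$. For $i\ge1$, the frame $\mathrm{Pick}(i,pk)$ first calls $\mathrm{Pick}(i-1,pk)$.

The frame $\mathrm{Pick}(0,pk)$ garbles $F$. It returns an encryption $e$ of $\widehat F$ under $pk$, together with all label pairs.

When $\mathrm{Pick}(i,pk)$ receives its reply, it reads the next prompt bit, which is $x_i$. It replaces the $i$-th pair by $K_i^{x_i}$ and returns the result. The root receives $(e,K^x)$, decrypts, and evaluates.

Every token is computable in polynomial time from $n$ and the current frame, since coins and replies remain in the frame. This is an efficient format with $n+2$ frames.

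**The logs.** The law of the log of $\mathrm{Pick}(0,pk)$ does not depend on $x$.

For $i\ge1$, the log of $\mathrm{Pick}(i,pk)$ is an efficient function of

$$
pk,\quad e,\quad (K_j^{x_j})_{j<i},\quad (K_j^0,K_j^1)_{j\ge i},\quad x_i .
$$

It contains neither the key-generation coins nor the encryption coins. By security of the encryption, replacing $e$ with an encryption of zeros is undetectable. After this replacement, property 3 shows that the law depends on $x$ only through $x_i$.

The root's log can be sampled efficiently from $(\widehat F,K^x)$, by generating keys and encrypting $\widehat F$. By property 2, root logs for prompts with the same answer are indistinguishable.

**Three prompts.** Take $0^n$, $1^n$, and a prompt whose answer differs from $F(0^n)$. If there is no such prompt, take any third prompt. Let $\mathcal D_n$ choose uniformly among the $3(n+2)$ frames of these runs, with fresh coins.

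Each frame on a test prompt $x$ is indistinguishable from the frame with the same index on one of the three prompts. Whether $h_n$ errs on a log is a polynomial-size test. So (3) gives

$$
\mathrm{Err}_x(h_n)\le3(n+2)\,\mathcal L_{\mathcal D_n}(h_n)+\mathrm{negl}(n).
$$

The negligible term is uniform in $x$, because the worst prompt and frame can be hardwired into a distinguisher. Taking $p(n)=12(n+2)$ proves statement 2. ∎

### E.2 Shortcut-Free Formats Give Encryption

**Proof idea.** A cut yields a two-message protocol in which both parties learn $\mathrm{IP}(y,z)$. Suppose an eavesdropper learns it too. If she succeeds for few values of $y$ given $u$, her success identifies $y$. If she succeeds for many, running her with different values gives linear equations in $z$. Either way, one frame suffices to recognize the prompt.

Let $(g_n)$ be a shortcut-free format for IP, with polynomial $p$ and distributions $\mathcal D_n$. Take $n$ divisible by 4, with $n/4$ as the security parameter. Let the polynomial $R$ bound the lengths of runs and training logs. Let $J$ be the number of cuts, rounded up to a power of two by adding dummy cuts that always fail.

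**Step 1: A key agreement.** The receiver chooses $\kappa$ and $y$ uniformly, runs $\mathrm{Out}_\kappa(y)$, and publishes $(\kappa,y,u)$. The sender chooses $z$ uniformly, runs $\mathrm{In}_\kappa(u,z)$, and publishes $u'$. The key is $\mathrm{IP}(y,z)$. The sender computes it directly, and the receiver obtains it by completion. If either procedure fails, this is announced and the key is 0. The parties always agree.

Put $Q=200nJ^2$. We claim that every polynomial-size eavesdropper misses the key with probability at least $1/Q$ for all large $n$.

Suppose instead that $E$ has smaller error for infinitely many $n$, and fix a large such $n$. For every $y$ and every string $u$ of length at most $R$, define

$$
\varepsilon_\kappa(y,u)=\Pr_{z,\ \text{coins}}\bigl[\mathrm{In}_\kappa(u,z)\text{ succeeds and }E(\kappa,y,u,u')\ne\mathrm{IP}(y,z)\bigr].
$$

This is defined whether or not $u$ can arise from $y$. With $\theta=1/(20nJ)$, the assumption on $E$ gives

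$$
\sum_\kappa\mathbb E\bigl[\mathbf 1\{\mathrm{Out}_\kappa(y)\text{ succeeds}\}\,\varepsilon_\kappa(y,u)\bigr]\le\frac JQ=\frac\theta{10}. \tag{5}
$$

**Step 2: A test for recognizing the prompt.** There are $2^{\mathrm{poly}(n)}$ triples $(\kappa,y,u)$. By Hoeffding's inequality and a union bound, fixed polynomial-size samples of $z$ and coins estimate all values $\varepsilon_\kappa(y,u)$ within $\theta/2$. Thresholding the estimates at $3\theta/2$ gives sets $Y_\kappa(u)$, with polynomial-size membership circuits, such that

$$
\{y:\varepsilon_\kappa(y,u)\le\theta\}\subseteq Y_\kappa(u)\subseteq\{y:\varepsilon_\kappa(y,u)\le2\theta\}. \tag{6}
$$

Set $\xi=1/(20pJ(R+1)^3)$. For each $\kappa$, fix a list of strings $y$ that meets every set of density at least $\xi$ of the form

$$
\{y\in Y_\kappa(u):y^*\notin W\},\qquad |u|\le R,\quad W\text{ a subspace of }\mathbb F_2^{|I|}.
$$

There are at most $|\Sigma|^{R+1}2^{n^2}$ such sets, so a random list of polynomial length works.

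Given $u$, go through the list members that lie in $Y_\kappa(u)$. Greedily select a maximal set $\mathcal B_\kappa(u)$ whose vectors $y^*$ are linearly independent. Let $b$ be its size and $W$ the span of these vectors. No list member in $Y_\kappa(u)$ has $y^*\notin W$. Therefore

$$
\Pr_y[y\in Y_\kappa(u)]\le\xi+2^{b-|I|}. \tag{7}
$$

Say that $x=(y,z)$ *matches* $(\kappa,u,u')$ if $\kappa$ is not a dummy, $y\in Y_\kappa(u)$, and

$$
E(\kappa,y',u,u')=\mathrm{IP}(y',z)\qquad\text{for all }y'\in\mathcal B_\kappa(u).
$$

Matching is decidable by a polynomial-size circuit.

**Step 3: Few prompts match a fixed triple.** By (4), the last conditions are $b$ independent affine equations in $z$. Together with (7), this gives

$$
\Pr_x[x\text{ matches }(\kappa,u,u')]\le(\xi+2^{b-|I|})\,2^{-b}\le\xi+2^{-n/4}\le2\xi \tag{8}
$$

for large $n$.

**Step 4: A prompt usually matches its own run.** Draw $x$ and the coins uniformly. There are two ways for a cut of the run to give a triple that $x$ does not match.

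First, we may have $y\notin Y_\kappa(u)$. By (6), this requires $\varepsilon_\kappa(y,u)>\theta$. By (5) and Markov's inequality, its probability summed over $\kappa$ is at most $1/10$.

Second, $\mathrm{In}_\kappa$ may succeed while $E$ is wrong for some $y'\in\mathcal B_\kappa(u)$. For fixed $\kappa$, the string $z$ and the coins of $\mathrm{In}_\kappa$ are independent of the outcome of $\mathrm{Out}_\kappa$. By (6), each of the at most $n$ strings $y'$ contributes probability at most $2\theta$. The total over all cuts is at most $2nJ\theta=1/10$.

Every run has a cut. So with probability at least $4/5$, the prompt matches the triple of some cut of its run.

**Step 5: The shortcut.** For each prompt $x$, define a polynomial-size predictor $h_x$. On a context $v$, it emits a fixed ordinary token if $|v|>R$, or if $x$ matches $(\kappa,u,u')$ for some cut $\kappa$ and some prefixes $u,u'$ of $v$. Otherwise it emits $g_n(v)$. Once triggered it stalls forever, because the same prefixes remain in the frame.

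On prompt $x$, the predictor $h_x$ follows $g_n$ until it stalls. If the run of $g_n$ has a matched cut, the stall begins by time $t'$. Step 4 gives

$$
\mathbb E_x\,\mathrm{Err}_x(h_x)\ge\frac45 .
$$

A training log has at most $R$ contexts, each with at most $(R+1)^2$ pairs of prefixes. Since $g_n$ does not err on it, (8) gives

$$
\mathbb E_x\,\mathcal L_{\mathcal D_n}(h_x)\le J(R+1)^3\cdot2\xi=\frac1{10p}.
$$

By Markov's inequality, at most $1/10$ of the prompts have $\mathcal L_{\mathcal D_n}(h_x)>1/p$, and at most $3/10$ have $\mathrm{Err}_x(h_x)\le1/3$. Some $x$ is in neither group. Choosing its predictor for each of the infinitely many $n$ contradicts Definition 2. This proves the claim in Step 1.

**Step 6: Amplification.** We use Yao's XOR lemma in the following form (Goldreich, Nisan and Wigderson, 2011). Suppose a transcript and a bit are jointly samplable in polynomial time. Suppose also that every polynomial-size circuit family mispredicts the bit from the transcript with probability at least $1/Q(n)$ for all large $n$, where $Q$ is polynomially bounded. Then no such family predicts the XOR of $nQ(n)$ independent bits from their transcripts with non-negligible advantage.

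Run $nQ$ independent copies of the protocol. The first messages form the public key, and the receiver's saved states form the secret key. To encrypt a bit, send the second messages together with the XOR of that bit and all the keys. Decryption is always correct, and the XOR lemma gives security. Longer messages are encrypted bit by bit. This proves statement 1. ∎
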